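# A Pythagorean Law for Robust Minimum Time Crane Maneuvers with Rate Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the time that robustness costs a linear crane model whose trolley velocity is confined to $[0,V_m]$. Let $d$ be the rigid body travel time in half periods of the sway, and let the command place $r$ zeros at each vibratory pole. Convolution with the standard input shaper takes time $d+r$. For an undamped mode, the minimum time is shown to be $\sqrt{d^2+r^2}$, up to an error of at most $14(1+P)^{1/3}$, where $P=\sqrt{d^2+r^2}-d$. A closed form law with the same error bound is derived for every damping ratio below one. These bounds hold for all $d$ and $r$, and become sharp in relative terms as $r$ grows. The upper bound comes from explicit start and stop filters which overlap in time, and the lower bound covers all measurable controls. For any finite number of modes with poles in prescribed uncertainty regions, the leading term of the minimum time is characterized by a convex variational problem, in the limit where the vibration tolerance tends to zero and the displacement grows in proportion to its logarithm. For one undamped mode with an interval of uncertain frequencies, this problem is solved by an elliptic integral.

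## 1. Introduction

A crane must move quickly and leave its payload at rest, although the frequency of the payload is only approximately known. Open-loop designs meet this demand by spending time. Singer and Seering [1] and Singh and Vadali [2] obtain robustness by placing repeated zeros of a time-delay filter at the nominal poles, and each repetition lengthens the command by half a period. Singhose et al. [3] and Singh [4] instead limit the residual vibration over an interval of frequencies. Biagiotti and Melchiorri [5] optimize chains of filters under kinematic and frequency constraints. For bounded force, Keppler [6] recently gave an analytical solution of the nominal one-mode problem.

Stein and Singh [7] studied the gantry crane with trolley velocity in $[0,V_m]$. They reduced the nominal undamped problem to two equations and computed the design with a double zero numerically. They found that the price of robustness varies strongly with the displacement, and even vanishes for certain displacements. Their results raise the question of what law relates maneuver time, displacement and robustness.

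The closest sharp results concern positive filters with no rate limit, which corresponds to vanishing displacement. Logan [8] showed that the binomial filter is the shortest symmetric positive filter with a given number of zeros below a given frequency, and Gorbachev et al. [9] extended this to Hankel transforms. Dolph [10] solved the interval problem for equally spaced impulses. Krasikov [11] used discrete orthogonal polynomials to bound the multiplicity of a zero of a polynomial in terms of its coefficients. To our knowledge, no law for general displacement and order of robustness has been established.

This paper shows that travel time and shaper duration add in quadrature. For an undamped mode with $r$ zeros at each pole, the minimum time to travel a distance $x_f$ is

$$t_f\approx\sqrt{\left(\frac{x_f}{V_m}\right)^2+\left(\frac{r\pi}{\omega_n}\right)^2},$$

with relative error $O(r^{-2/3})$ uniformly in $x_f$. The contributions are: (1) this law and its underdamped counterpart, with explicit error bounds (Theorem 1), (2) closed form commands which meet the law within those bounds, (3) a variational formula for the asymptotic minimum time of multi-mode systems with uncertainty regions (Theorem 2), and (4) its explicit solution for an undamped frequency interval (Theorem 3).

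Three borrowed ideas are used. Weighting a binomial distribution by the square of a combination of Krawtchouk polynomials is a device from coding theory, where the same square root appears in the bound of McEliece et al. [12]. The lower bounds use the classical Bernstein–Walsh method of comparison with Green functions [13]. Theorem 2 relies on a theorem of Bergweiler and Eremenko [14].

Section 2 poses the problem. Section 3 constructs the commands and Section 4 proves the matching lower bound. Section 5 treats multiple modes and uncertainty regions, and Section 6 solves the interval problem. The Appendix contains one elementary estimate and the cited facts about subharmonic functions, labelled (F1)–(F4).

## 2. Single Mode System

For small sway angles, the payload position $x$ and trolley position $x_i$ satisfy

$$\ddot x+2\zeta\omega_n\dot x+\omega_n^2(x-x_i)=0,\qquad \dot x_i=v,\qquad 0\le v\le V_m,$$

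where $0\le\zeta<1$. The system starts at rest at the origin, and the trolley stops at $x_f$ at time $t_f$. Let $\omega_d=\omega_n\sqrt{1-\zeta^2}$ and $s_0=-\zeta\omega_n+j\omega_d$. The residual vibration at $t_f$ has amplitude

$$\frac{1}{\sqrt{1-\zeta^2}}\left|\int_0^{t_f}v(t_f-t)e^{s_0t}\,dt\right|.$$

Time reversal preserves the rate constraint, so from now on $v$ denotes the reversed command. We measure time in units of $\tau=\pi/\omega_d$ and velocity in units of $V_m$, and put $T=t_f/\tau$ and $d=x_f/(V_m\tau)$.

A *profile* of duration $T$ and displacement $d>0$ is a measurable function $v:\mathbb R\to[0,1]$ which vanishes outside $[0,T]$ and has integral $d$. Its transform and the normalized pole are

$$F(z)=\int_0^Tv(t)e^{zt}\,dt,\qquad z_0=-2\kappa+j\pi,\qquad \kappa=\frac{\pi\zeta}{2\sqrt{1-\zeta^2}}.$$

For an integer $r\ge1$, let $T_r(d)$ be the infimum of the durations of profiles with displacement $d$ and

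$$F(z_0)=F'(z_0)=\dots=F^{(r-1)}(z_0)=0.\tag{1}$$

The non-robust and robust designs of [7] are $r=1$ and $r=2$. A profile can always be scaled down, so it suffices to construct profiles with displacement at least $d$.

The minimum time will be compared with

$$\Phi=\begin{cases}\sqrt{r^2+d^2\cosh^2\kappa},& d\sinh\kappa\cosh\kappa\le r,\\[2pt] d+r\tanh\kappa,& d\sinh\kappa\cosh\kappa> r.\end{cases}\tag{2}$$

As a function of $d$, this is a hyperbola continued by its tangent of slope one. To treat both branches together, define

$$d_0=\min\Big\{d,\frac{r}{\sinh\kappa\cosh\kappa}\Big\},\qquad H=\sqrt{r^2+d_0^2\cosh^2\kappa},$$

with $d_0=d$ when $\kappa=0$. Then $\Phi=H+d-d_0$. The predicted time penalty is $P=\Phi-d=H-d_0$, and we write $Q=(1+P)^{1/3}$. Since $P\ge H-d_0\cosh\kappa\ge r^2/(2H)$,

$$r^2/H\le 2Q^3.\tag{3}$$

## 3. Robust Control

A *filter* is a probability measure $\mu$ on $[0,T]$, with transform $G_\mu(z)=\int e^{zt}d\mu(t)$. Call a pair of filters $(\mu,\nu)$ *ordered* if $\mu([0,t])\ge\nu([0,t])$ for all $t$. Starting the trolley through $\mu$ and stopping it through $\nu$ gives the profile

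$$v(t)=\mu([0,t])-\nu([0,t]),\qquad F(z)=\frac{G_\nu(z)-G_\mu(z)}{z}.\tag{4}$$

The rate constraint holds automatically, and the displacement is the mean of $\nu$ minus the mean of $\mu$.

If $(\mu,\nu)$ and $(\mu',\nu')$ are ordered, so is $(\mu*\mu',\nu*\nu')$, as one sees by replacing one factor at a time. Durations and displacements add under this operation. In particular, delaying $\nu$ adds the same amount to the duration and to the displacement, and preserves the zeros of both filters.

In conventional input shaping, $\nu$ is a delayed copy of a short filter $\mu$. Here both filters are spread over a long common interval, with the mass of $\mu$ early and the mass of $\nu$ late.

Choose integers $n\ge1$ and $M\ge2$, and set

$$R=r+4M-5,\qquad N=2n+R-1.$$

Consider the binomial weights

$$B_k=\binom Nk\frac{e^{2\kappa k}}{(1+e^{2\kappa})^N},\qquad k=0,\dots,N.$$

Their transform is a multiple of $(1+e^{z+2\kappa})^N$, which has a zero of order $N$ at $z_0$. Multiplication of the weights by $k$ differentiates the transform. Hence multiplication by a polynomial of degree $N-r$ leaves a zero of order at least $r$.

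The orthonormal polynomials of these weights are the Krawtchouk polynomials $p_i$ [15]. They satisfy

$$kp_i=\alpha_{i+1}p_{i+1}+\tilde\alpha_ip_i+\alpha_ip_{i-1},\qquad \alpha_i=\frac{\sqrt{i(N+1-i)}}{2\cosh\kappa},\tag{5}$$

where the values of $\tilde\alpha_i$ will not matter. Define

$$\psi=\sum_{l=1}^{M-1}\psi_l\,p_{n+2l-2},\qquad \psi_l=\sqrt{\frac2M}\sin\frac{\pi l}{M}.$$

As $\sum\psi_l^2=1$, the numbers $B_k\psi(k)^2$ form a probability distribution. Let $c$ be its mean and $\rho$ its standard deviation.

The number $\rho$ is the norm of the polynomial $(k-c)\psi$ with respect to the weights $B_k$. By Eq. (5), the coefficient of $p_{n+2l-1}$ in this polynomial is

$$\alpha_{n+2l-1}\psi_l+\alpha_{n+2l}\psi_{l+1},\qquad l=0,\dots,M-1,$$

where $\psi_0=\psi_M=0$. The nonzero terms involve only indices $n\le i\le n+2M-3=(N-r)/2$, for which $\alpha_i\ge\alpha_n$. Also

$$\sum_{l=0}^{M-1}(\psi_l+\psi_{l+1})^2=4\cos^2\frac{\pi}{2M}.$$

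Bessel's inequality therefore gives

$$2\rho\ge4\alpha_n\cos\frac\pi{2M}=\frac{\sqrt{(N+1)^2-R^2}}{\cosh\kappa}\cos\frac{\pi}{2M}.\tag{6}$$

The start and stop filters have impulses at $t=0,\dots,N$, with amplitudes

$$\mu_k=B_k\psi(k)^2\frac{(k-c-\rho)^2}{2\rho^2},\qquad \nu_k=B_k\psi(k)^2\frac{(k-c+\rho)^2}{2\rho^2}.\tag{7}$$

Both are nonnegative and sum to one. Each is $B_k$ times a polynomial of degree $2(n+2M-4)+2=N-r$, so each has $r$ zeros at $z_0$. Their difference is

$$\mu_k-\nu_k=\frac2\rho B_k\psi(k)^2(c-k).$$

It is nonnegative for $k\le c$, nonpositive for $k\ge c$, and sums to zero. The pair is therefore ordered. Its displacement is $\sum k(\nu_k-\mu_k)=2\rho$. Delaying $\nu$ if necessary, we obtain

$$T_r(d)\le N+\max\{d-2\rho,0\}.\tag{8}$$

Finally, take

$$M=\max\Big\{2,\Big\lceil\tfrac12\sqrt{H/Q}\,\Big\rceil\Big\},\qquad n=\Big\lceil\tfrac12\Big(\sqrt{R^2+d_0^2\cosh^2\kappa}-R\Big)\Big\rceil.\tag{9}$$

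Substitution into Eqs. (6) and (8), carried out in the Appendix, yields

$$T_r(d)\le\Phi+14Q.\tag{10}$$

## 4. Lower Bound on the Maneuver Time

The filters (7) have impulses half a period apart, whereas a general profile may switch at arbitrary times. The next construction imposes periodicity in frequency on any profile.

### Folding

Call a subharmonic function $u$ on $\mathbb C$ a *ridge function* if

$$u(\bar z)=u(z)\le u(\operatorname{Re}z).$$

Since $v\ge0$, the function $\log|F|$ is a ridge function. For $Y>0$, define the *fold* of $u$ by

$$U(z)=\max\{u(z),\,u(z-jY)\},\qquad 0\le\operatorname{Im}z\le Y,\tag{11}$$

extended with period $jY$.

On both edges of the strip the maximum equals $u(\operatorname{Re}z)$. The extension is thus well defined and upper semicontinuous, and it is subharmonic inside each strip. For $|\operatorname{Im}z|\le Y$ we have $U\ge u$, with equality on the real axis. Hence $U$ also satisfies the local sub-mean inequality at real points. Consequently, *the fold is a periodic ridge function which agrees with $u$ on the real axis.*

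Let $v$ satisfy Eq. (1), and let $U$ be the fold of $\log|F|$ with $Y=2\pi$. Since $z_0-2\pi j=\bar z_0$, both entries of Eq. (11) retain the zero. Thus

$$U(z)\le r\log|z-z_0|+O(1)\ \text{ near }z_0,\qquad U(z)\le\log d+T\max\{\operatorname{Re}z,0\}.\tag{12}$$

Periodic functions of $z$ can be regarded as functions of $w=e^z$. By Eq. (12) and (F1), $U-r\log|w+e^{-2\kappa}|$ extends to a subharmonic function of $w\in\mathbb C$, finite at $w=1$. If $T<r$, it would tend to $-\infty$ at infinity, contrary to the maximum principle. Hence

$$T\ge r.\tag{13}$$

### The rate constraint

Let $\delta>0$ satisfy $\delta d>2$. Choose an interval $I=[t_-,t_+]$ such that $v$ has integral $1/\delta$ on each side of $I$, and put $\eta=\delta\int_I(1-v)\,dt$. The rate constraint gives $\eta\ge0$. We have $\delta(t_+-t_-)=\delta d-2+\eta$ and $\delta F(\pm\delta)\ge e^{\pm\delta t_\pm}$, so

$$\delta^2F(\delta)F(-\delta)\ge e^{\delta d-2+\eta}.\tag{14}$$

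The $L^1$ distance from $v$ to the indicator of $I$ is $(\eta+2)/\delta$. Therefore $|F(jy)|\le(\eta+2)/\delta+2/|y|$ for real $y\ne0$. For $0<|y|\le\pi$ the same bound holds for $e^{U(jy)}$, because the other frequency in the fold has larger modulus. The Cauchy–Schwarz inequality and $(\eta+2)^2+4\le8e^\eta$ now give

$$e^{2U(jy)}\le\frac{8e^\eta}{\delta^2}\Big(1+\frac{\delta^2}{y^2}\Big),\qquad 0<|y|\le\pi.\tag{15}$$

### Comparison on a slit domain

Fix $0<a<1$ and $0<\beta\le1$. Define $b$ and $\delta$ by

$$b=\sqrt{1-\frac{a^2}{\cosh^2\kappa}},\qquad \sinh\frac\delta2=a\sinh\beta,$$

and assume for the moment that $\delta d>2$. Let

$$E_a=\{jy:|\sin(y/2)|\le a\},\qquad \chi(z)=\sqrt{1+\frac{a^2}{\sinh^2(z/2)}}.$$

In the $w$-plane, $E_a$ is an arc of the unit circle. Off $E_a$ the radicand avoids $(-\infty,0]$, so the principal root is analytic and has positive real part. Consider

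$$W(z)=U(z)+U(-z)+T\log\left|\frac{\chi-1}{\chi+1}\right|-r\log\left|\frac{\chi-b}{\chi+b}\right|-2\log|1+\chi\tanh\beta|.$$

This function is subharmonic off $E_a$, except possibly where $\chi=b$. The identity

$$\chi^2-b^2=\frac{a^2(w+e^{2\kappa})(w+e^{-2\kappa})}{4w\cosh^2\kappa\,\sinh^2(z/2)}$$

and Eq. (12) show that $W$ is bounded above near those points. This includes $\kappa=0$, where the zero of $\chi-b$ is double and both $U(z)$ and $U(-z)$ contribute. Since $\chi-1=O(e^{-|\operatorname{Re}z|})$, Eq. (12) also bounds $W$ above near $w=0$ and $w=\infty$. By (F1), $W$ is subharmonic on the Riemann sphere slit along the arc.

As $z\to0$, $W\to-\infty$. At the other points $jy$ of the arc, with $|y|<\pi$, the boundary values of $\chi$ are imaginary. The two quotients in $W$ then have modulus one, and

$$|1+\chi\tanh\beta|^2=\frac{1+\sinh^2(\delta/2)/\sin^2(y/2)}{\cosh^2\beta}\ge\frac{1+\delta^2/y^2}{\cosh^2\beta}.$$

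By Eq. (15) and the maximum principle,

$$W\le\log\big(8e^\eta\delta^{-2}\cosh^2\beta\big)\tag{16}$$

throughout the slit sphere.

At $z=\delta$ we have $\chi=\coth\beta$, so

$$W(\delta)=\log\big(F(\delta)F(-\delta)\big)-2T\beta+2r\operatorname{artanh}(b\tanh\beta)-2\log2.$$

When this is combined with Eqs. (14) and (16), the unknown $\eta$ cancels. Since $1+\frac12\log8+\log(2\cosh1)<3.2$, the result is

$$T\beta\ge\frac{\delta d}{2}+r\operatorname{artanh}(b\tanh\beta)-3.2.\tag{17}$$

If $\delta d\le2$, Eq. (17) follows directly from Eq. (13). It therefore holds in all cases.

Convexity of $\sinh$ gives $\delta/2\ge a\beta$. Moreover $\operatorname{artanh}(b\tanh\beta)\ge b(\beta-\beta^3/3)$. Hence

$$T\ge ad+br-\frac{br\beta^2}{3}-\frac{3.2}{\beta},$$

and this extends to $a=1$ by continuity. Choose $a=d_0\cosh^2\kappa/H$. Then $a\le1$, with equality when $d>d_0$, and

$$b=r/H,\qquad ad+br=H+d-d_0=\Phi.$$

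With $\beta=1/Q$, Eq. (3) bounds the two error terms by $\frac23Q+3.2Q<4Q$. Together with Eq. (10), this proves the main result.

**Theorem 1.** *For every damping ratio $0\le\zeta<1$, every integer $r\ge1$ and every displacement $d>0$,*

$$\Phi-4(1+P)^{1/3}\le T_r(d)\le\Phi+14(1+P)^{1/3},$$

*where $\Phi$ is given by Eq. (2) and $P=\Phi-d$.*

### Consequences

Since $P\le r\le\Phi$, we have $T_r(d)/\Phi=1+O(r^{-2/3})$ uniformly in displacement and damping. The theorem also determines the penalty itself: $T_r(d)-d\sim P$ whenever $P\to\infty$, however long the move.

For an undamped mode, $P=r^2/(d+\sqrt{d^2+r^2})$. Thus, along any family of designs, *the penalty stays bounded if and only if $r=O(\sqrt{1+d})$.* For a fixed positive damping ratio and large $r$, each zero costs about $\tanh\kappa$ half periods on the linear branch of Eq. (2), against one half period under convolution. For $\zeta=0.01$ this is a factor of about 64.

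The constants have not been optimized, and the bounds improve on $\max\{d,r\}\le T_r(d)\le d+r$ only for large $r$. Formula (2) can nevertheless be compared with the case $r=2$ of [7]. For $\omega_n=2\pi$ and $V_m=240$ mm/s, that paper reports that the robust and non-robust designs coincide at two displacements. Its two constraint equations then give the times below.

| $x_f$ (mm) | $d$ | Optimal time | $\Phi$ | $d+2$ |
|---|---|---|---|---|
| 266.5 | 2.22 | 2.87 | 2.99 | 4.22 |
| 513.3 | 4.28 | 4.92 | 4.72 | 6.28 |

## 5. Generalization

### Multiple modes

Consider $m$ undamped modes with half periods $\tau_i$ and required multiplicities $r_i$. In physical units, let $t_0=x_f/V_m$, and let $S=\sum r_i\tau_i$ be the duration of the convolved binomial shapers.

Assign the share $t_0r_i\tau_i/S$ of the travel to mode $i$, construct its ordered pair as in Section 3, and convolve the $m$ pairs. Both resulting filters have all the required zeros. Summing Eq. (10) gives the upper bound

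$$t_f\le\sqrt{t_0^2+S^2}+14\sum_{i=1}^m\tau_i(1+P_i)^{1/3},\qquad P_i=\frac{r_i}{S}\Big(\sqrt{t_0^2+S^2}-t_0\Big).$$

This need not be sharp, since modes can share zeros. For instance, the transforms of the filters (7) have period $2\pi j$. Theorem 1 therefore holds unchanged for an undamped system whose frequencies are odd multiples of the lowest one, with $r$ zeros at each.

### Uncertainty regions

A sharp asymptotic answer for arbitrary modes is possible in the minimax formulation. Fix any unit of time. Let the set of possible poles,

$$K\subset\{\operatorname{Re}z\le0,\ \operatorname{Im}z>0\},$$

be a finite union of compact connected sets, each containing more than one point. One segment or rectangle per mode is an example. Let $T_K(d,L)$ be the infimum of the durations of profiles with displacement $d$ and $|F|\le e^{-L}$ on $K$.

For $D>0$, let $\Theta_K(D)$ be the infimum of the numbers $\Theta$ for which some ridge function satisfies

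$$\begin{gathered}u(0)=0,\qquad u\le-1\ \text{ on }K,\\ u(x)\le\Theta\max\{x,0\},\qquad u(x)+u(-x)\ge D|x|\qquad(x\in\mathbb R).\end{gathered}\tag{18}$$

These constraints are convex. They are feasible: take

$$u=D\max\{\operatorname{Re}z,0\}+\lambda\log|(1+e^{hz})/2|$$

with $h>0$ small and $\lambda$ large. By the three lines theorem, every solution is convex on the real axis, and hence continuous there. We show in two steps that $T_K(DL,L)/L\to\Theta_K(D)$.

*From profiles to ridge functions.* Take feasible profiles with $L_n\to\infty$, $d_n=DL_n\ge1$ and $T_n/L_n\to\Theta<\infty$. The ridge functions $u_n=L_n^{-1}\log|F_n/d_n|$ vanish at zero, and their slopes on the real axis lie in $[0,T_n/L_n]$. By (F2) and the Arzelà–Ascoli theorem, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$, and locally uniformly on $\mathbb R$ to a continuous function $u_*$.

The inequality $u(z)\le u_*(\operatorname{Re}z)$ holds almost everywhere, and hence everywhere by the sub-mean inequality. By (F2), $u_*\le u$ on $\mathbb R$. Symmetry also passes to the limit. So $u$ is a ridge function which equals $u_*$ on $\mathbb R$. It inherits $u(0)=0$ and the growth condition in Eq. (18). The last condition follows from Eq. (14) with $\delta=|x|$, which is valid for every profile.

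It remains to check the condition on $K$. Take an open disc containing $K$, and a common upper bound $C$ for the $u_n$ on its boundary. By (F3), there is a continuous function on the closed disc which equals $-1$ on $K$, equals $C$ on the circle, and is harmonic elsewhere. It majorizes every $u_n$, and hence $u$. Thus $u\le-1$ on $K$, and $\Theta\ge\Theta_K(D)$.

*From ridge functions to profiles.* Let $u$ satisfy Eq. (18), and fix $0<\varepsilon<1/3$. Add $\varepsilon\log|(e^z-1)/z|$ to $u$. The sum satisfies Eq. (18) with $\Theta+\varepsilon$ in place of $\Theta$, and it tends to $-\infty$ uniformly on $K-jY$ as $Y\to\infty$. For large $Y$, its fold $U$ therefore also satisfies Eq. (18) with $\Theta+\varepsilon$.

Put $h=2\pi/Y$. As a function of $w=e^{hz}$, the fold extends to a nonconstant subharmonic function on $\mathbb C$, with Riesz mass $m_0\le(\Theta+\varepsilon)/h$. Fact (F4) supplies polynomials $f_n$ with positive coefficients. Set

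$$G_n(z)=f_n(e^{hz}),\qquad \lambda_n=\frac{\deg f_n}{m_0}.$$

Then $G_n$ is the transform of a positive measure on $[0,(\Theta+\varepsilon)\lambda_n]$. Moreover $\lambda_n^{-1}\log|G_n|\to U$, both in $L^1_{\rm loc}$ and pointwise on $\mathbb R$.

Since $U$ is upper semicontinuous, and continuous on $\mathbb R$, there is $\delta>0$ with $U(z\pm\delta)-U(\pm\delta)\le-1+\varepsilon$ on $K$. By (F2), we can fix $n$ so large that $G=G_n$ and $\lambda=\lambda_n$ satisfy

$$\max_K\left|\frac{G(z\pm\delta)}{G(\pm\delta)}\right|\le e^{-(1-2\varepsilon)\lambda},\qquad \log\frac{G(\delta)G(-\delta)}{G(0)^2}\ge(1-2\varepsilon)D\delta\lambda.$$

Define two filters by

$$G_\mu(z)=\frac{G(z-\delta)}{G(-\delta)},\qquad G_\nu(z)=\frac{G(z+\delta)}{G(\delta)}.$$

The ratio of the amplitudes of $\nu$ to those of $\mu$ increases with time, so the pair is ordered. Its displacement is $(\log G)'(\delta)-(\log G)'(-\delta)$. By convexity of $\log G$, this is at least $(1-2\varepsilon)D\lambda$.

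Convolve $\lceil L/((1-3\varepsilon)\lambda)\rceil$ copies of this pair. The displacement is at least $DL$, and the duration is at most $(\Theta+\varepsilon)\big(L/(1-3\varepsilon)+\lambda\big)$. By Eq. (4),

$$\max_K|F|\le\frac{2e^{-L(1-2\varepsilon)/(1-3\varepsilon)}}{\min_K|z|}\le e^{-L}$$

for large $L$. Letting $L\to\infty$ and then $\varepsilon\to0$ completes the proof of the following.

**Theorem 2.** *Let $K\subset\{\operatorname{Re}z\le0,\ \operatorname{Im}z>0\}$ be a finite union of compact connected sets, none of which is a single point. For every fixed $D>0$,*

$$\lim_{L\to\infty}\frac{T_K(DL,L)}{L}=\Theta_K(D).$$

## 6. Interval Uncertainty

Consider one undamped mode whose frequency lies in $[(1-\Delta)\omega_c,(1+\Delta)\omega_c]$, where $0<\Delta<1$. With time unit $\pi/\omega_c$, the uncertainty set is $K=j[\pi(1-\Delta),\pi(1+\Delta)]$. Let $\gamma=\cos(\pi\Delta/2)$, and for $\Theta\ge D$ define

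$$\Lambda(\Theta,D)=\gamma\int_{D/\Theta}^1\sqrt{\frac{\Theta^2\xi^2-D^2}{(1-\xi^2)(1-\gamma^2\xi^2)}}\,d\xi.\tag{19}$$

This function is continuous. As $\Theta$ increases from $D$, it increases strictly from $0$ to $\infty$. We show that Eq. (18) is feasible exactly when $\Theta\ge D$ and $\Lambda\ge1$.

For $0<D<\Theta$, put $a=\gamma D/\Theta$. In the right half plane define

$$\phi(z)=\frac\Theta2\sqrt{1-\frac{\gamma^2-a^2}{\sinh^2(z/2)+\gamma^2}},\qquad g(z)=\operatorname{Re}\int_0^z\phi(s)\,ds.$$

The radicand avoids $(-\infty,0]$, so the principal root is analytic and $\operatorname{Re}\phi>0$. The boundary singularities of $\phi$ are of inverse square root type, so $g$ is continuous up to the imaginary axis. Extend it by $g(-\bar z)=g(z)$. It has four properties.

1. Since $\phi$ has period $2\pi j$ and equals $\Theta/2+O(e^{-\operatorname{Re}z})$, the function $g$ is periodic and $g=\frac\Theta2|\operatorname{Re}z|+O(1)$.

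2. On the positive axis, $\phi$ increases from $D/2$ to $\Theta/2$. Hence $D|x|\le2g(x)\le\Theta|x|$, and $2g(x)=D|x|+o(x)$ at zero.

3. The Laplacian of $g$ is the nonnegative measure $2\operatorname{Re}\phi(0^++jy)\,dy$ on the imaginary axis. For $x>0$ and $0<y<\pi$, the radicand has positive imaginary part, so $\partial_yg=-\operatorname{Im}\phi<0$. Since $g$ is even and periodic in $y$, it is a ridge function.

4. On the imaginary axis, $\phi$ is imaginary where $a<|\sin(y/2)|<\gamma$ and real elsewhere. Thus, modulo its period, $g$ is harmonic off $E_a\cup K$ and vanishes on $E_a$. On $K$ it has the constant value
$$-\frac\Theta2\int_{2\arcsin a}^{2\arcsin\gamma}\sqrt{\frac{\sin^2(y/2)-a^2}{\gamma^2-\sin^2(y/2)}}\,dy=-\Lambda(\Theta,D),$$
by the substitution $\sin(y/2)=\gamma\xi$.

If $\Lambda(\Theta,D)\ge1$, these properties show that $u=g+\frac\Theta2\operatorname{Re}z$ satisfies Eq. (18).

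Conversely, let $u$ satisfy Eq. (18), which forces $\Theta\ge D$. Suppose that $\Lambda(\Theta,D)<1$. Choose $0<D'<D$ with $\Lambda(\Theta,D')<1$, and construct $a$ and $g$ for the pair $(\Theta,D')$. Let $U$ be the fold of $u$ with $Y=2\pi$. Since $K-2\pi j$ is the complex conjugate of $K$, we have $U\le-1$ on $K$.

The function $U-\frac\Theta2\operatorname{Re}z-g$ is bounded above. In the variable $w=e^z$, it is nonpositive on the two arcs corresponding to $E_a$ and $K$, and subharmonic off them. By (F1) it is nonpositive everywhere. As $x\downarrow0$, this gives

$$Dx\le U(x)+U(-x)\le2g(x)=D'x+o(x),$$

a contradiction. Theorem 2 now yields the following.

**Theorem 3.** *Consider one undamped mode with relative frequency uncertainty $\pm\Delta$, where $0<\Delta<1$, and fix $D>0$. Then $T_K(DL,L)/L$ converges, as $L\to\infty$, to the unique $\Theta>D$ with $\Lambda(\Theta,D)=1$.*

The two extremes are elementary. Eq. (19) gives $\Lambda(\Theta,0)=\Theta\operatorname{artanh}\gamma$, and

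$$\Lambda(\Theta,D)\sim\frac{\pi\gamma(\Theta-D)}{2\sqrt{1-\gamma^2}}\qquad\text{as }D/\Theta\to1.$$

The second case applies as $D\to\infty$, because $\Lambda(1,D/\Theta)=1/\Theta\to0$. The penalty per unit of logarithmic attenuation therefore satisfies

$$\lim_{D\to0}(\Theta-D)=\frac1{\log\cot(\pi\Delta/4)},\qquad \lim_{D\to\infty}(\Theta-D)=\frac2\pi\tan\frac{\pi\Delta}2.$$

The first value is that of Dolph's filter [10], and convolution with that filter pays it at every displacement. For $\pm10\%$ uncertainty the two values are $0.393$ and $0.101$.

## 7. Conclusions

For a linear crane model with a non-reversing, rate limited trolley, the minimum time with $r$ zeros at an undamped pole is the root sum of squares of the travel time and the shaper duration, up to the error in Theorem 1. Damping rescales this hyperbola and continues it by its tangent of slope one. The saving over convolution comes from start and stop filters which are separately robust and overlap in time. The same structure attains the leading term of the minimax problem for any finite number of modes, in the limit of Theorem 2. It remains open whether the exponent $1/3$ in Theorem 1 is optimal. Trolleys which may reverse are not covered, since the lower bounds use $v\ge0$.

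## Appendix

### Derivation of Eq. (10)

The choice of $n$ in Eq. (9) gives

$$\sqrt{R^2+d_0^2\cosh^2\kappa}\le N+1<\sqrt{R^2+d_0^2\cosh^2\kappa}+2.$$

The left inequality and Eq. (6) imply $2\rho\ge d_0\big(1-\pi^2/(8M^2)\big)$. The right inequality implies $N\le H+(R^2-r^2)/(2H)+1$. Eq. (8) becomes

$$T_r(d)\le\Phi+1+\frac{r(R-r)}H+\frac{(R-r)^2}{2H}+\frac{\pi^2d_0}{8M^2}.$$

The choice of $M$ gives $R-r\le\max\{3,2\sqrt{H/Q}\}$ and $M^2\ge H/(4Q)$. Using $1\le r\le H$, $d_0\le H$, $Q\ge1$ and Eq. (3),

$$\frac{r(R-r)}H\le\max\{3,2\sqrt2\,Q\}\le3Q,\qquad \frac{(R-r)^2}{2H}\le\frac92,\qquad \frac{\pi^2d_0}{8M^2}\le5Q.$$

The total error is at most $5.5+8Q\le14Q$.

### Facts about subharmonic functions

**(F1)** [13] A subharmonic function which is bounded above near an isolated singularity extends subharmonically across it. On a proper subdomain of the Riemann sphere, a subharmonic function is at most the supremum of its upper limits at the boundary.

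**(F2)** [16, Theorems 3.2.12 and 3.2.13] Let a sequence of subharmonic functions on $\mathbb C$ be locally uniformly bounded above and not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function. Whenever subharmonic functions satisfy $u_n\to u$ in $L^1_{\rm loc}$, one has $\limsup_n\sup_Au_n\le\sup_Au$ for every compact set $A$.

**(F3)** [13] The Dirichlet problem with continuous data on a bounded open planar set has a solution continuous up to the boundary, provided that each boundary point lies in a compact connected subset of the complement with more than one point.

**(F4)** [14, Theorem 1 and Appendix] Let $\varphi$ be a nonconstant subharmonic function on $\mathbb C$ with $\varphi(\bar w)=\varphi(w)\le\varphi(|w|)$ and $\varphi(w)\le O(\log|w|)$ at infinity. Let $m_0$ be its Riesz mass, that is, the total mass of its Laplacian divided by $2\pi$. Then there are polynomials $f_n$ with positive coefficients such that $(m_0/\deg f_n)\log|f_n|\to\varphi$ in $L^1_{\rm loc}$ and at every point of the positive axis.
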